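# The N4SID Projection with Finite Data: Nonstationary Inputs and a Sharp Past Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The main projection theorem of Van Overschee and De Moor expresses a projection of input-output data through a bank of Kalman filters. It is a limit statement for quasi-stationary data, and it does not say whether the bank has full rank. We prove a version for finite records, with an explicit remainder and without stationarity. Under a non-resonance condition on the system, we bound the smallest singular value of the bank from below for every input that is persistently exciting of order $n+f$, once the past horizon reaches $n+n_s$. Here $n$ is the order, $n_s$ the number of modes driven by noise and $f$ the future horizon. For $n\ge2$, no shorter past suffices for all such systems and inputs.

Suppose in addition that the experiment is open loop, the noise is i.i.d. sub-Gaussian, the noise-driven poles lie in the closed unit disc and $f>2n$. A subspace algorithm with fixed horizons then recovers the deterministic subsystem and the coefficients of the noise spectrum from $j$ columns, with error $O(\tau^{-2}\sqrt{\log j/j})$ once this quantity is small. Here $\tau$ is the level of excitation. The logarithm disappears if those poles are stable, and the constants depend neither on the input nor on the initial state.

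**Key words:** Subspace identification, finite sample analysis, non-steady state Kalman filter, persistency of excitation, unit roots

## 1 Introduction

Subspace algorithms compute a state space model from projections and a singular value decomposition, without canonical forms or iterations. Their justification goes back to the main projection theorem of Van Overschee & De Moor (1994, Theorem 2), whose paper we call VODM. When future outputs are projected on all inputs and on past outputs, the result is an input term plus the output of a bank of non-steady state Kalman filters. This is exact even for a short past, because the filters need not have converged.

The theorem leaves three gaps. It assumes an infinite, quasi-stationary record. It does not show that the filter states have rank $n$, although the algorithms rely on this. Finally, the noise model that VODM derive from it is biased unless the horizon tends to infinity.

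The rank can indeed be lost. Jansson & Wahlberg (1998) gave a persistently exciting input for which this happens. Bauer & Jansson (2000) showed that the rank is generically correct. Chui & Maciejowski (2005) traced the failure to a cancellation between deterministic and stochastic components, and gave conditions that exclude it. These results are asymptotic and concern stationary data.

Finite sample guarantees for subspace algorithms have followed another route. Tsiamis & Pappas (2019) treat systems without inputs. He *et al.* (2025) treat stable systems with i.i.d. Gaussian inputs. Both require a stable Kalman predictor, and both let the past horizon grow with the record length until the filter transient is negligible.

In this paper the horizon stays fixed and the transient is kept. One number, $\varepsilon$, measures how far the noise record is from being white and orthogonal to the inputs and initial states. We prove the projection theorem for every record with $\varepsilon\le1/4$. In open loop, $\varepsilon$ has a bound that does not involve the input at all. We then show that, for a non-resonant system, $n+n_s$ past samples contain a copy of the state whose error is uncorrelated with the state. This gives the rank and the error bounds.

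Section 2 fixes the notation. Section 3 contains the main projection, and section 4 its rank. Section 5 gives the algorithm and its accuracy. Section 6 compares with earlier work, and section 7 shows by examples what cannot be improved. Section 8 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

*We introduce the model, the data matrices, and the two numbers in which all bounds are expressed.*

### 2.1 System description

The data come from

$$x_{k+1}=Ax_k+Bu_k+Fe_k,\qquad y_k=Cx_k+Du_k+Je_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^l$ and an unmeasured, normalized noise vector $e_k$. The noise covariances of VODM are $Q^s=FF^\top$, $S^s=FJ^\top$ and $R^s=JJ^\top$. They may be singular.

Throughout, $\{A,C\}$ is observable and $\{A,(B\ \ F)\}$ is controllable. We choose the state basis so that

$$A=\begin{pmatrix}A_s&*\\0&A_d\end{pmatrix},\qquad F=\begin{pmatrix}F_s\\0\end{pmatrix},\qquad C=(C_s\ \ C_d),$$

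where $\{A_s,F_s\}$ is controllable and of order $n_s$, with $0\le n_s\le n$. A vector $\xi$ of length $n$ is split accordingly into $\xi_s$ and $\xi_d$.

Put $a(z)=\det(zI-A)=\sum_{i=0}^na_iz^i$ and $W(z)=J+C(zI-A)^{-1}F$, and write $a(z)W(z)=\sum_{i=0}^nW_iz^i$. The noise spectrum is

$$W(z)W(1/z)^\top=\frac{\sum_{k=-n}^n\Psi_kz^{-k}}{a(z)a(1/z)},\qquad \Psi_k=\Psi_{-k}^\top=\sum_{i=0}^{n-k}W_iW_{i+k}^\top\quad(k\ge0). \tag{2}$$

Each $\Psi_k=\Psi_k(A,C,\Sigma)$ is linear in the joint covariance $\Sigma$ of $Fe_k$ and $Je_k$. Since $\Sigma$ itself is not identifiable, identifying the stochastic subsystem will mean identifying $a$ and the $\Psi_k$.

### 2.2 Block Hankel matrices and input-output equations

Fix a past horizon $p\ge1$ and a future horizon $f\ge1$, and put $h=p+f$. Let $U_{i|k}$ be $j^{-1/2}$ times the block Hankel matrix with $j>n$ columns whose first column holds $u_i,\dots,u_k$. We abbreviate

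$$U=U_{0|h-1},\qquad U_p=U_{0|p-1},\qquad U_f=U_{p|h-1}.$$

The same notation is used for $y$ and $e$. Let $X_k=j^{-1/2}(x_k\ \cdots\ x_{k+j-1})$.

We write $(M;N)$ for $M$ stacked on $N$, and $M/N=MN^\dagger N$ for the projection on the row space of $N$. Norms are Euclidean or spectral, and $\sigma_{\min}(M)=\min_{\|\theta\|=1}\|\theta^\top M\|$.

Let $\Gamma_i=(C;CA;\dots;CA^{i-1})$ and $\Delta_i^d=(A^{i-1}B\ \cdots\ B)$. Let $H_i^d=\mathcal T_i(A,B,C,D)$ be the lower block triangular Toeplitz matrix with first block column $(D;CB;\dots;CA^{i-2}B)$. Replacing $B,D$ by $F,J$ defines $\Delta^e_i$ and $H^e_i$. Iterating (1) gives

$$\begin{aligned}
Y_p&=\Gamma_pX_0+H_p^dU_p+H_p^eE_p,\\
Y_f&=\Gamma_fX_p+H_f^dU_f+H_f^eE_f,\\
X_p&=A^pX_0+\Delta_p^dU_p+\Delta_p^eE_p .
\end{aligned}\tag{3}$$

### 2.3 Noise defect and level of excitation

Let $U'$ consist of the first $j-n$ columns of $U_{p|h+n-1}$. It has $n+f$ block rows and uses only samples that occur in $U$. Define

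$$\varepsilon=\max\{\|EE^\top-I\|,\ \|E/(X_0;U)\|\},\qquad \tau=\min\{1,\sigma_{\min}(U')\}. \tag{4}$$

Thus $\tau>0$ means persistency of excitation of order $n+f$ on this stretch of the record.

The letter $c$ denotes positive constants that depend only on the system matrices, on $p$ and $f$, and on the sub-Gaussian parameter introduced below. **They never depend on $j$, on the input, on the initial state or on the confidence level.**

## 3 The Main Projection

*The projection is first described for a single finite record, with no probability involved. We then bound the noise defect.*

The projection of interest is $Z=Y_f/(U;Y_p)$.

**Theorem 1 (Main projection, finite record).** *Start a bank of $j$ Kalman filters from*

$$\hat X_0=X_0/U,\qquad \tilde P_0=(X_0-\hat X_0)(X_0-\hat X_0)^\top,$$

*and iterate*

$$\begin{aligned}
\hat X_{k+1}&=A\hat X_k+BU_{k|k}+K_k(Y_{k|k}-C\hat X_k-DU_{k|k}),\\
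K_k&=(A\tilde P_kC^\top+S^s)(C\tilde P_kC^\top+R^s)^\dagger,\\
\tilde P_{k+1}&=A\tilde P_kA^\top+Q^s-K_k(A\tilde P_kC^\top+S^s)^\top .
\end{aligned}\tag{5}$$

*If $\varepsilon\le1/4$, then*

$$Z=\Gamma_f\hat X_p+H_f^dU_f+\mathcal E,\qquad \mathcal E\mathcal E^\top\preceq8\varepsilon^2\big(\Gamma_f\tilde P_p\Gamma_f^\top+H_f^e(H_f^e)^\top\big). \tag{6}$$

Appendix A contains the proof. Stability, stationarity and excitation play no role in it.

The choices $(p,f)=(i,i)$ and $(i+1,i-1)$ give the two projections $Z_i$ and $Z_{i+1}$ of VODM, with the same initial conditions for both. Under their assumptions, $\varepsilon\to0$ by the next theorem, and the initial conditions converge to theirs.

**Theorem 2 (Size of the noise defect).** *Let the $e_k$ be i.i.d. with zero mean and identity covariance, and let $\mathbf E\exp(b^\top e_k)\le\exp(\sigma^2\|b\|^2/2)$ for all $b$. Let $0<\delta<1/2$ and $\omega_j=1+\sum_{k<j}\|A_s^k\|^2$.*

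1. *(Open loop.) Suppose the input is independent of the noise. Whatever the input and initial state, with probability at least $1-\delta$,*
$$\min(\varepsilon,1)\le c\sqrt{\log(\omega_j/\delta)/j}. \tag{7}$$

2. *(Delayed feedback.) Let $(\mathcal F_k)$ be a filtration such that $e_k$ is independent of $\mathcal F_k$ and $\mathcal F_{k+1}$-measurable. Suppose $x_0$ and $u_0,\dots,u_{k+h-1}$ are $\mathcal F_k$-measurable. Fix $L\ge2$. Outside an event of probability $\delta$, the inequalities $\sigma_{\min}(X_0;U)\ge1/L$ and $\|(X_0;U)\|\le L$ imply*
$$\min(\varepsilon,1)\le c\sqrt{\log(L/\delta)/j}.$$

The proof is in Appendix B. The number $\omega_j$ is bounded if $A_s$ is stable, and polynomial in $j$ if $A_s$ has its eigenvalues in the closed unit disc. In part 1, the input and the modes of $A_d$ may grow at any speed. Part 2 lets the input depend on outputs that are at least $h$ samples old.

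## 4 The Rank of the Kalman Filter Bank

*Formula (6) reveals the system only if $(\hat X_p;U_f)$ has full row rank. Here we bound its smallest singular value, uniformly over inputs with a given level of excitation.*

### 4.1 Non-resonant systems

We call (1) **non-resonant** if there are no complex $\mu$, $\lambda\neq0$ and $g$ with

$$A_s^\top\lambda=\mu\lambda,\qquad(I-\mu A)g=\mu FF_s^\top\lambda,\qquad Cg+JF_s^\top\lambda=0. \tag{8}$$

This is one rank test for each eigenvalue of $A_s$. It does not involve $B$, $D$ or the input.

**Lemma 1.** *Suppose no eigenvalue of $A_d$ is the reciprocal of an eigenvalue of $A_s$. Then the system is non-resonant in each of the following cases.*

- *(a) $A_s$ is stable and $\{A_s,G_s\}$ is controllable, where $P_s=A_sP_sA_s^\top+F_sF_s^\top$ and $G_s=A_sP_sC_s^\top+F_sJ^\top$.*
- *(b) $J$ is invertible, and no eigenvalue of $A_s$ off the unit circle is the reciprocal of an eigenvalue of $A_s-F_sJ^{-1}C_s$.*

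Case (a) covers every stable system whose noise realization is minimal. Case (b) covers innovation models, with gain $K=FJ^{-1}$, in which one of $A$ and $A-KC$ is stable and the other has its eigenvalues in the closed unit disc. Indeed, $A_d$ is a diagonal block of both matrices and is then stable. So unit roots are allowed, and so are zeros of the noise spectrum on the unit circle.

### 4.2 A copy of the state in the past

**Theorem 3 (State copy).** *If the system is non-resonant and $p\ge n+n_s$, there is a matrix $M$, depending only on $A,F,C,J$ and $p$, with*

$$M\Gamma_p=A^p,\qquad N(\Delta_p^e)^\top=0,\qquad\text{where } N=MH_p^e-\Delta_p^e. \tag{9}$$

*Conversely, if (9) is solvable for some $p\ge1$, the system is non-resonant.*

Lemma 1 and Theorem 3 are proved in Appendix C. By (3) and (9),

$$\Xi:=M(Y_p-H_p^dU_p)+\Delta_p^dU_p=X_p+NE_p. \tag{10}$$

The first equation of (9) makes $\Xi$ a deadbeat observer. The second says that its error is uncorrelated with the noise that entered $X_p$. The past therefore contains a direct noisy measurement of the state, and the Kalman filter can do no worse than this measurement.

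**Theorem 4 (Rank of the bank).**

- *If the system is non-resonant,*
- *and if $p\ge n+n_s$,*
- *and if $\varepsilon\le1/4$,*

*then*

$$\tilde P_p\preceq NN^\top,\qquad\|\mathcal E\|\le c\,\varepsilon,\qquad\sigma_{\min}(\hat X_p;U_f)\ge\tau^2/c. \tag{11}$$

See Appendix D for the proof. No upper bound on the input or on the states is needed.

## 5 Identification Scheme

*We turn (6) and (11) into estimates of both subsystems, with horizons that do not grow with $j$.*

### 5.1 The algorithm

1. Compute $Z$, $\hat H=ZU_f^\dagger$ and $T=Z-\hat HU_f$.
2. Let $\hat\Gamma$ hold $n$ dominant orthonormal left singular vectors of $T$. Put $\hat\Pi=I-\hat\Gamma\hat\Gamma^\top$.
3. Let $\hat C$ be the first block row of $\hat\Gamma$. Put $\hat A=\underline{\hat\Gamma}^\dagger\,\overline{\hat\Gamma}$, where the bars delete the last and the first block row respectively.
4. Let $\hat B,\hat D$ minimize $\|\hat\Pi(\hat H-\mathcal T_f(\hat A,B',\hat C,D'))\|_F$ over $B',D'$.
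5. (For $f\ge2n+1$.) Let $\hat a_i$ be the coefficients of $\det(zI-\hat A)$. Let $\hat{\mathcal A}$ have block rows $k=0,\dots,n$ and block columns $0,\dots,f-1$. Row $k$ has $\hat a_0I,\dots,\hat a_nI$ in columns $k,\dots,k+n$, and zeros elsewhere. Let $\hat\Psi_k$ be block $(k,0)$ of
$$\hat{\mathcal A}(Y_f-Z)(Y_f-Z)^\top\hat{\mathcal A}^\top .$$
Choose $\hat\Sigma\succeq0$ to minimize $\sum_{k=0}^n\|\Psi_k(\hat A,\hat C,\hat\Sigma)-\hat\Psi_k\|_F^2$.

Steps 1 to 4 are the PO-MOESP way of using the projection (Verhaegen, 1994). In step 5 the characteristic polynomial annihilates $\Gamma_f$. It thereby removes the filter transient, which is what biases the noise model of VODM.

### 5.2 Accuracy

**Theorem 5 (Identification with fixed horizons).** *Let the system be non-resonant, $p\ge n+n_s$ and $f\ge n+1$. There is a constant $c$ such that every record with $\tau>0$ and $\zeta:=\varepsilon/\tau^2\le1/c$ satisfies the following.*

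1. *$\sigma_n(T)\ge\tau^2/c$ and $\sigma_{n+1}(T)\le c\,\varepsilon$.*
2. *For some $\Theta$ with $\|\Theta\|,\|\Theta^{-1}\|\le c$,*
$$\|\hat A-\Theta^{-1}A\Theta\|+\|\hat B-\Theta^{-1}B\|+\|\hat C-C\Theta\|+\|\hat D-D\|\le c\,\zeta .$$
3. *If $f\ge2n+1$, then $\|\Psi_k(\hat A,\hat C,\hat\Sigma)-\Psi_k\|\le c\,\zeta$ for $k=0,\dots,n$.*

The proof is given in Appendix E.

**Corollary 1.** *Assume the hypotheses of Theorem 2, part 1, and the hypotheses on the system and horizons in Theorem 5. Fix an input with $\tau>0$ and put*

$$\bar\zeta=\tau^{-2}\sqrt{\log(\omega_j/\delta)/j}.$$

*If $\bar\zeta\le1/c$, the errors in parts 2 and 3 of Theorem 5 are at most $c\bar\zeta$ with probability at least $1-\delta$. If the eigenvalues of $A_s$ lie in the closed unit disc and $j\tau^4/\log j\to\infty$, these errors tend to zero almost surely.*

**Proof.** Insert (7) in Theorem 5. For the last claim, take $\delta=j^{-2}$ and use the Borel-Cantelli lemma. $\square$

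Thus $p=2n$ and $f=n+1$ always suffice for the deterministic subsystem of a non-resonant system. The excitation then required has order $2n+1$, which is the number of parameters of a scalar transfer function of order $n$. The excitation may even fade as $j$ grows.

## 6 Connection with existing results

### 6.1 Consistency theory

The Kalman filter bank and its initialization by projection are due to VODM. The closest predecessor of Theorem 4 is Chui & Maciejowski (2005). The qualitative fact that suitable fixed horizons and excitation prevent cancellation, for stationary data and $j\to\infty$, should be attributed to them. We make no claim that our horizon is shorter than theirs.

Our additions are the exact criterion of Theorem 3, the bound (11) for finite nonstationary records, and the matching counterexamples for every $n\ge2$ and every $n_s$. These counterexamples extend the one of Jansson & Wahlberg (1998). Benveniste & Mevel (2007) prove consistency of the eigenstructure under nonstationary noise, in an asymptotic setting.

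### 6.2 Finite sample theory

The bounds of Tsiamis & Pappas (2019) and He *et al.* (2025) contain a truncation term governed by $(A-KC)^p$. Corollary 1 has no such term. It allows any persistently exciting input, and it does not need a stable predictor. Simchowitz *et al.* (2019) and Bakshi *et al.* (2023) handle marginally stable systems with other estimators, using random white inputs.

### 6.3 Borrowed tools

The use of self-normalized martingales for the cross terms follows Tsiamis & Pappas (2019). Eliminating the state with the characteristic polynomial in Appendix D is a quantitative form of the lemma of Willems *et al.* (2005); see Berberich *et al.* (2023). Fitting noise covariances linearly to the autocovariances of a residual is classical; see Odelson *et al.* (2006).

## 7 Examples

*Three exact constructions show that the past cannot be shortened, and that neither non-resonance nor a restriction on feedback can simply be omitted.*

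The first two examples are stationary, Gaussian and open loop. They have one input with a positive spectral density, one output, and $J\neq0$. Both use the following criterion. Suppose $\xi\ne0$ and

$$s_t=\xi^\top x_t-\sum_{i<f}\alpha_iu_{t+i}\quad\text{is uncorrelated with}\quad u_{t-p},\dots,u_{t+f-1},\ y_{t-p},\dots,y_{t-1}. \tag{12}$$

Then $\sigma_n(T)\to0$ almost surely.

To see this, note that the Gram matrix of $(U;Y_p)$ has a positive definite limit, by ergodicity. Put $\check X=X_p/(U;Y_p)$. Then $E_f/(U;Y_p)\to0$, so (3) gives $T=\Gamma_f(\check X-\check X/U_f)+o(1)$. By (12), $\xi^\top(\check X-\check X/U_f)\to0$. Hence $T$ is within $o(1)$ of a matrix of rank at most $n-1$.

### 7.1 A past that is one sample too short

**Theorem 6 (Sharpness).** *Let $n\ge2$, $0\le n_s\le n$ and $f>n$. There are a stable, non-resonant, single input single output system with these values of $n$ and $n_s$, and an open loop ARMA input with a strictly positive spectral density, such that $\sigma_n(T)\to0$ almost surely for every $p<n+n_s$.*

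The construction is in Appendix F. In particular, a past of $2n-1$ samples can fail for every order $n\ge2$, even with excitation of every order.

### 7.2 Reciprocal poles

Take $0<\mu<1$, independent unit white Gaussian sequences $u,e^{(1)},e^{(2)}$, and

$$x^{(1)}_{t+1}=\mu x^{(1)}_t+e_t^{(1)},\qquad x^{(2)}_{t+1}=\mu^{-1}x^{(2)}_t+u_t,\qquad y_t=x_t^{(1)}+x^{(2)}_t+e^{(2)}_t .$$

Use the stationary solution, in which $x^{(2)}_t=-\sum_{i\ge0}\mu^{i+1}u_{t+i}$. VODM allow unstable deterministic modes with quasi-stationary states, so all their assumptions hold.

Put $\nu_t=x^{(2)}_t+\sum_{i<f}\mu^{i+1}u_{t+i}$. It is uncorrelated with all inputs up to time $t+f-1$. For $k\ge1$,

$$\mathbf E\,\nu_ty_{t-k}=\mu^k\,\mathbf E\nu_t^2,\qquad\mathbf E\,x^{(1)}_ty_{t-k}=\mu^k\,\mathbf E(x_t^{(1)})^2 .$$

Therefore $s_t=\nu_t/\mathbf E\nu_t^2-x_t^{(1)}/\mathbf E(x^{(1)}_t)^2$ satisfies (12). The rank is lost for *every* pair of horizons, although the input is white.

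### 7.3 Feedback without delay

Chiuso & Picci (2005) showed that transients bias particular closed loop algorithms when the past is finite. The following example applies to every method that is a continuous function of the Gram matrix of $(U;Y)$.

Put $\kappa=2^{-h-2}$, let $e$ be unit white Gaussian noise, and consider

$$y_t=u_{t-1}+v_t,\qquad v_t=e_t+\tfrac12e_{t-1},\qquad u_t=d_t+\kappa\sum_{i=0}^h(-2)^ie_{t-i}.$$

This is a causal feedback law, since $e_t=y_t-u_{t-1}-\frac12e_{t-1}$ is a stable recursion. The filter acting on $e$ in $u_t$ has gain below $1/2$. We can therefore choose a stationary Gaussian $d$, independent of $e$, that makes $u$ unit white noise.

Direct computation gives $\mathbf E\,v_{t+k}u_t=\kappa/2$ for $k=1$, and zero for all other $k>-h$. Hence, for $|k|<h$:

- $\mathbf E\,y_{t+k}u_t$ equals $1+\kappa/2$ at $k=1$ and vanishes otherwise;
- $\mathbf E\,y_{t+k}y_t$ equals $9/4+\kappa$ at $k=0$, equals $1/2$ at $k=\pm1$, and vanishes otherwise.

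The same covariances arise from the open loop system $y_t=(1+\kappa/2)u_{t-1}+v'_t$ with unit white input. Here $v'$ is a first order moving average with variance $(5-\kappa^2)/4$ and lag one covariance $1/2$.

Both systems are of first order and non-resonant. Their gains differ, but their Gram matrices have the same limit. No such method is consistent for both.

## 8 Conclusions

The main projection theorem holds for finite, nonstationary records, with a remainder controlled by the noise defect. For non-resonant systems, a past of $n+n_s$ samples guarantees the rank for every input that is persistently exciting of order $n+f$. For $n\ge2$ this length cannot be reduced in general. In open loop, with noise-driven poles in the closed unit disc, both subsystems can then be identified with fixed horizons.

The constants depend on the conditioning of the system and have not been optimized. We make no claim of statistical efficiency. We also do not know whether the logarithm in Corollary 1 is needed in the presence of unit roots.

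## References

Abbasi-Yadkori Y., Pál D., Szepesvári C. (2011). *Improved algorithms for linear stochastic bandits.* Advances in Neural Information Processing Systems **24**.

Bakshi A., Liu A., Moitra A., Yau M. (2023). *A new approach to learning linear dynamical systems.* arXiv:2301.09519.

Bauer D., Jansson M. (2000). *Analysis of the asymptotic properties of the MOESP type of subspace algorithms.* Automatica **36**, 497-509.

Benveniste A., Mevel L. (2007). *Nonstationary consistency of subspace methods.* IEEE Transactions on Automatic Control **52**, 974-984.

Berberich J., Iannelli A., Padoan A., Coulson J., Dörfler F., Allgöwer F. (2023). *A quantitative and constructive proof of Willems' Fundamental Lemma and its implications.* American Control Conference.

Chiuso A., Picci G. (2005). *Consistency analysis of some closed-loop subspace identification methods.* Automatica **41**, 377-391.

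Chui N.L.C., Maciejowski J.M. (2005). *Criteria for informative experiments with subspace identification.* International Journal of Control **78**, 326-344.

He J., Ziemann I., Rojas C.R., Qin S.J., Hjalmarsson H. (2025). *Finite sample analysis of open-loop subspace identification methods.* arXiv:2501.16639.

Jansson M., Wahlberg B. (1998). *On consistency of subspace methods for system identification.* Automatica **34**, 1507-1519.

Odelson B.J., Rajamani M.R., Rawlings J.B. (2006). *A new autocovariance least-squares method for estimating noise covariances.* Automatica **42**, 303-308.

Simchowitz M., Boczar R., Recht B. (2019). *Learning linear dynamical systems with semi-parametric least squares.* arXiv:1902.00768.

Tsiamis A., Pappas G.J. (2019). *Finite sample analysis of stochastic system identification.* arXiv:1903.09122.

Van Overschee P., De Moor B. (1994). *N4SID: Subspace algorithms for the identification of combined deterministic-stochastic systems.* Automatica **30**, 75-93. Theorem numbers refer to report ESAT/SISTA 1992-34.

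Verhaegen M. (1994). *Identification of the deterministic part of MIMO state space models given in innovations form from input-output data.* Automatica **30**, 61-74.

Vershynin R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Willems J.C., Rapisarda P., Markovsky I., De Moor B. (2005). *A note on persistency of excitation.* Systems & Control Letters **54**, 325-329.

# Appendices

## A Proof of the projection theorem

**An ideal inner product.** Write a vector in the row space of $(X_0;U;E)$ as $v=v_0+bE$, with $v_0$ in the row space of $(X_0;U)$. For two such vectors put

$$[v,v']=v_0v_0'^\top+bb'^\top,\qquad[v]=[v,v]^{1/2}.$$

By (4),

$$|vv'^\top-[v,v']|\le\varepsilon\big(\|v_0\|\|b'\|+\|b\|\|v_0'\|+\|b\|\|b'\|\big)\le2\varepsilon[v][v']. \tag{13}$$

Since $\varepsilon\le1/4$, it follows that

$$\tfrac12[v]^2\le\|v\|^2\le\tfrac32[v]^2. \tag{14}$$

In particular the decomposition of $v$ is unique, and $[\cdot,\cdot]$ is an inner product. We call it *ideal*. For matrices, $[\cdot,\cdot]$ denotes the array of inner products of their rows.

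If $v$ is ideally orthogonal to a subspace, then (13) and (14) give $|vv'^\top|\le\sqrt8\,\varepsilon[v]\|v'\|$ for every $v'$ in that subspace. So the ordinary projection of $v$ on the subspace has norm at most $\sqrt8\,\varepsilon[v]$.

**The filters are ideal projections.** Let $\mathcal M_k$ be the row space of $(U;Y_{0|k-1})$. We show for $k\le p$ that $\hat X_k$ is the ideal projection of $X_k$ on $\mathcal M_k$, and that $[X_k-\hat X_k,X_k-\hat X_k]=\tilde P_k$.

For $k=0$ this holds because the two inner products agree on the row space of $(X_0;U)$.

Assume it for some $k<p$. Both $X_k$ and $\mathcal M_k$ lie in the row space of $(X_0;U;E_{0|k-1})$, which is ideally orthogonal to $E_{k|k}$. Hence the matrices

$$\begin{aligned}\mathcal I&=Y_{k|k}-C\hat X_k-DU_{k|k}=C(X_k-\hat X_k)+JE_{k|k},\\ \mathcal N&=X_{k+1}-A\hat X_k-BU_{k|k}=A(X_k-\hat X_k)+FE_{k|k}\end{aligned}$$

are ideally orthogonal to $\mathcal M_k$, and

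$$[\mathcal I,\mathcal I]=C\tilde P_kC^\top+R^s,\quad[\mathcal N,\mathcal I]=A\tilde P_kC^\top+S^s,\quad[\mathcal N,\mathcal N]=A\tilde P_kA^\top+Q^s.$$

The space $\mathcal M_{k+1}$ is spanned by $\mathcal M_k$ and the rows of $\mathcal I$. Projecting $\mathcal N$ on the rows of $\mathcal I$ gives $K_k\mathcal I$ and the recursion (5). This completes the induction.

**The remainder.** By (3),

$$\mathcal R:=Y_f-\Gamma_f\hat X_p-H_f^dU_f=\Gamma_f(X_p-\hat X_p)+H_f^eE_f. \tag{15}$$

This matrix is ideally orthogonal to $\mathcal M_p$, and $[\mathcal R,\mathcal R]=\Gamma_f\tilde P_p\Gamma_f^\top+H_f^e(H_f^e)^\top$. The rows of $\hat X_p$ and $U_f$ lie in $\mathcal M_p$, so $\mathcal E=\mathcal R/(U;Y_p)$. Applying the projection bound above to every combination of the rows of $\mathcal R$ gives (6). $\square$

## B Proof of the bound on the noise defect

We use two published inequalities.

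*Self-normalized bound* (Abbasi-Yadkori *et al.*, 2011, Theorem 1). Let $\phi_k$ be $\mathcal G_k$-measurable. Let the scalar $\eta_k$ be $\mathcal G_{k+1}$-measurable and conditionally $\sigma$-sub-Gaussian given $\mathcal G_k$. Fix $V_0\succ0$ and put $V=V_0+\sum_{k<j}\phi_k\phi_k^\top$. With probability at least $1-\delta$,

$$\Big\|V^{-1/2}\sum_{k<j}\phi_k\eta_k\Big\|^2\le\sigma^2\log\frac{\det V}{\delta^2\det V_0}.$$

*Bernstein's inequality* (Vershynin, 2018, Theorem 2.8.1). A sum of at most $j$ independent centered variables with bounded sub-exponential norms has modulus at most $c(\sqrt{jt}+t)$, with probability at least $1-2\exp(-t)$.

Let $\tilde E$ be a noise Hankel matrix with at most $h+n$ block rows. Let $\Phi$ have a bounded number of rows, and let each of its columns be determined before the earliest noise sample in the same column of $\tilde E$. Fix $L\ge2$ and put $\eta=c\sqrt{\log(L/\delta)/j}$ with $c$ large. We may assume $\eta\le1/8$, since otherwise the claims are trivial.

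Apply the first inequality to each row of $\tilde E$, with $V_0=jL^{-2}I$. Apply the second to each entry of $\tilde E\tilde E^\top-I$, after splitting the sum by the residue of the column index modulo $h+n$. With probability at least $1-2\delta/3$, we obtain

$$\|\tilde E\tilde E^\top-I\|\le\eta \tag{16}$$

and, provided $\|\Phi\|\le L$,

$$\|\tilde E\Phi^\top\theta\|\le\eta\big(\|\theta^\top\Phi\|^2+L^{-2}\|\theta\|^2\big)^{1/2}\quad\text{for all }\theta. \tag{17}$$

**Part 2.** Take $\Phi=(X_0;U)$ and $\tilde E=E$. If $\sigma_{\min}(\Phi)\ge1/L$, then (17) gives $\|E/\Phi\|\le\sqrt2\eta$. Together with (16), this proves the claim.

**Part 1.** Condition on the input, and adjoin independent noise samples $e_{-n},\dots,e_{-1}$. Define

$$x^s_{-n}=0,\quad x^s_{k+1}=A_sx^s_k+F_se_k,\qquad x^u_0=0,\quad x^u_{k+1}=Ax_k^u+Bu_k.$$

For $k\ge0$, the sequence $x_k-x_k^u-(x_k^s;0)$ is a free response of $A$. Its components therefore lie in the fixed $n$-dimensional space of sequences annihilated by $a$.

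Let $\mathcal D$ have orthonormal rows spanning these sequences, restricted to $0\le k<j$, together with the rows of $X_0^u$ and $U$. It is nonrandom and has at most $2n+mh$ rows. The row space of $(X_0;U)$ is contained in that of $(\mathcal D;X^s_0)$.

Take $\Phi=(\mathcal D;X^s_{-n})$ and $\tilde E=E_{-n|h-1}$. By Markov's inequality, $\|X^s_{-n}\|\le L_0:=c\sqrt{\omega_j/\delta}$ with probability at least $1-\delta/3$. Moreover,

$$X_0^s=A_s^nX^s_{-n}+\Delta E_{-n|-1},$$

where $\Delta=(A_s^{n-1}F_s\ \cdots\ F_s)$ has full row rank. Any $v=\beta^\top\mathcal D+\xi^\top X_0^s$ can thus be written as

$$v=v_1+bE_{-n|-1},\qquad v_1=\theta^\top\Phi,\quad\theta=(\beta;(A_s^n)^\top\xi),\quad b=\xi^\top\Delta.$$

Put $\varrho^2=\|v_1\|^2+\|b\|^2$. We have $\|\xi\|\le c\|b\|$ and $\|\beta\|\le\|v_1\|+cL_0\|b\|$. So the nonrandom choice $L=c(1+L_0)$, with $c$ large, ensures both $\|\Phi\|\le L$ and $\|\theta\|\le L\varrho$.

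Now (17) gives $\|\tilde Ev_1^\top\|\le\sqrt2\eta\varrho$. With (16),

$$\|v\|^2\ge\|v_1\|^2+(1-\eta)\|b\|^2-2\sqrt2\,\eta\varrho\|b\|\ge(1-4\eta)\varrho^2\ge\varrho^2/2.$$

Since $EE_{-n|-1}^\top$ is an off-diagonal block of $\tilde E\tilde E^\top$,

$$\|Ev^\top\|\le\sqrt2\eta\varrho+\eta\|b\|\le4\eta\|v\|.$$

Hence $\varepsilon\le4\eta$. Finally, $\log(L/\delta)\le c\log(\omega_j/\delta)$, which gives (7). $\square$

## C Non-resonance and the state copy

**Proof of Lemma 1.** Suppose (8) holds. Its lower block gives $(I-\mu A_d)g_d=0$, so $g_d=0$. Thus

$$(I-\mu A_s)g_s=\mu F_sF_s^\top\lambda,\qquad C_sg_s+JF_s^\top\lambda=0. \tag{18}$$

In case (a), $I-\mu A_s$ is invertible, and the first equation is solved by $g_s=\mu P_s\lambda=P_sA_s^\top\lambda$. The second then reads $G_s^\top\lambda=0$. This contradicts the controllability of $\{A_s,G_s\}$.

In case (b), controllability of $\{A_s,F_s\}$ gives $F_s^\top\lambda\neq0$, so $g_s\neq0$. Eliminating $F_s^\top\lambda$ from (18) gives $g_s=\mu(A_s-F_sJ^{-1}C_s)g_s$. By hypothesis, this forces $|\mu|=1$. Multiply the first equation of (18) by $\lambda^*$ and use $\lambda^*A_s=\bar\mu\lambda^*$. The result is $0=\mu\|F_s^\top\lambda\|^2$, a contradiction. $\square$

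**Proof of Theorem 3.** Equations (9) read

$$M\,\big(\Gamma_p\ \ \ H_p^e(\Delta_p^e)^\top\big)=\big(A^p\ \ \ \Delta_p^e(\Delta_p^e)^\top\big).$$

They are solvable if and only if

$$\Gamma_pg_0+H_p^e(\Delta_p^e)^\top\xi=0\quad\Longrightarrow\quad A^pg_0+\Delta_p^e(\Delta_p^e)^\top\xi=0. \tag{19}$$

Put $\lambda_k=(A_s^\top)^{p-k}\xi_s$. Block $k$ of $(\Delta_p^e)^\top\xi$ is $F_s^\top\lambda_{k+1}$, for $0\le k<p$. The two expressions in (19) are therefore the output sequence and the final state of the noise system, started at $g_0$ and driven by these blocks.

Let $\mathcal V_p$ be the space of complex sequences $(g_k,\lambda_k)_{k=0}^p$ that satisfy, for $0\le k<p$,

$$\lambda_k=A_s^\top\lambda_{k+1},\qquad g_{k+1}=Ag_k+FF_s^\top\lambda_{k+1},\qquad Cg_k+JF_s^\top\lambda_{k+1}=0. \tag{20}$$

Then (19) says that $g_p=0$ throughout $\mathcal V_p$.

*Sufficiency.* Deleting the last term maps $\mathcal V_{k+1}$ into $\mathcal V_k$. This map is injective. Indeed, if all earlier terms vanish, then $A_s^\top\lambda_{k+1}=0$ and $JF_s^\top\lambda_{k+1}=0$. Non-resonance with $\mu=0$ and $g=0$ gives $\lambda_{k+1}=0$, and then $g_{k+1}=0$.

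Suppose $\dim\mathcal V_{k+1}=\dim\mathcal V_k>0$. Then every element of $\mathcal V_k$ has a unique extension. Extending and then deleting the first term is a linear operator on $\mathcal V_k$, so it has an eigenvector. The extension of that eigenvector is a geometric sequence. It satisfies $(g_1,\lambda_1)=z(g_0,\lambda_0)$ for some $z$, and $(g_0,\lambda_0)\ne0$. There are two cases.

- If $\lambda_0=0$, then $Ag_0=zg_0$ and $Cg_0=0$. This contradicts observability.
- If $\lambda_0\neq0$, then $\lambda_0=zA_s^\top\lambda_0$ gives $z\ne0$. The triple $\mu=1/z$, $\lambda=\lambda_1$, $g=g_0$ solves (8), which is excluded.

The dimension therefore drops at every step until it reaches zero. As $\dim\mathcal V_0=n+n_s$, we get $\mathcal V_p=\{0\}$ for $p\ge n+n_s$. Hence (19) holds.

*Necessity.* Given a solution of (8), put $\lambda_k=\mu^{p-k}\lambda$, $g_k=\mu^{p-1-k}g$ for $k<p$, and $g_p=Ag+FF_s^\top\lambda$, with $0^0=1$. Then $g=\mu g_p$, and the sequence satisfies (20). If $g_p=0$, then $g=0$ and $F_s^\top\lambda=0$, contradicting the controllability of $\{A_s,F_s\}$. So (19) fails. $\square$

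## D Proof of the rank theorem

The rows of $\Xi$ in (10) lie in $\mathcal M_p$, and $\hat X_p$ is the best ideal approximation of $X_p$ in that space. Hence $\tilde P_p\preceq NN^\top$, and (6) gives $\|\mathcal E\|\le c\varepsilon$.

For the last claim we may assume $\tau>0$. Fix a unit vector $\theta=(\xi;\alpha)$, with $\alpha=(\alpha_0;\dots;\alpha_{f-1})$, and put

$$v=\xi^\top X_p+\alpha^\top U_f,\qquad\hat v=\xi^\top\hat X_p+\alpha^\top U_f.$$

**Step 1: $[v]\ge\tau/c$.** By (3) and the controllability of $\{A_s,F_s\}$,

$$[v]\ge\|\xi^\top\Delta_p^e\|\ge\|\xi_s\|/c. \tag{21}$$

Let $v^{(0)},\dots,v^{(j-1)}$ be the entries of $v$. Let $v^\circ$ be the row with entries $\sum_ia_iv^{(k+i)}$, for $0\le k<j-n$. Then $\|v^\circ\|\le c\|v\|\le c[v]$, by (14).

The Cayley-Hamilton theorem removes the state from $v^\circ$ and leaves

$$v^\circ=\beta(\theta)U'+\gamma(\xi_s)E'.$$

Here $\beta(\theta)$ and $\gamma(\xi_s)$ are the coefficient rows of the polynomials

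$$a(z)\Big(\xi^\top(zI-A)^{-1}B+\sum_{i<f}\alpha_i^\top z^i\Big)\qquad\text{and}\qquad a(z)\,\xi_s^\top(zI-A_s)^{-1}F_s .$$

The matrix $E'$ consists of the last $j-n$ columns of $E_{p-n|p-1}$. It is a submatrix of $E$, so $\|E'\|\le2$. With (21), we obtain

$$\tau\|\beta(\theta)\|\le\|v^\circ\|+2\|\gamma(\xi_s)\|\le c[v]. \tag{22}$$

The linear map $\theta\mapsto(\beta(\theta),\xi_s)$ is injective. Indeed, $\beta(\theta)=0$ forces $\alpha=0$ and $\xi^\top A^kB=0$ for all $k$. Also, $\xi_s=0$ forces $\xi^\top A^kF=0$ for all $k$. Controllability then gives $\xi=0$.

Thus $1\le c(\|\beta(\theta)\|+\|\xi_s\|)\le c[v]/\tau$, by (21) and (22).

**Step 2: $\|\hat v\|\ge\tau^2/c$.** By (10), the vector $v'=v+\xi^\top NE_p$ lies in $\mathcal M_p$. By (9), $\xi^\top NE_p$ is ideally orthogonal to $v$. Since $\hat v$ is the ideal projection of $v$ on $\mathcal M_p$,

$$[v]^2=[v,v']=[\hat v,v']\le[\hat v]\,\big([v]^2+\|N\|^2\big)^{1/2}.$$

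The function $t\mapsto t^2/(t^2+\|N\|^2)^{1/2}$ is increasing for $t>0$. Step 1 and $\tau\le1$ therefore give $[\hat v]\ge\tau^2/c$. Inequality (14) completes the proof. $\square$

## E Proof of the identification theorem

Write $O(\zeta)$ for a matrix of norm at most $c\zeta$. Since $\varepsilon\le\zeta$, Theorems 1 and 4 apply when $\zeta$ is small.

**Part 1.** By (6),

$$T=\Gamma_f(\hat X_p-\hat X_p/U_f)+(\mathcal E-\mathcal E/U_f).$$

The first term has rank at most $n$. Its $n$th singular value is at least $\sigma_n(\Gamma_f)\,\sigma_{\min}(\hat X_p;U_f)$. The second term has norm at most $c\varepsilon$. Weyl's inequalities and (11) give the claim.

**Part 2.** We also have

$$T=(\Gamma_f\ \ \ H_f^d-\hat H)(\hat X_p;U_f)+\mathcal E,$$

and $\|\hat\Pi T\|=\sigma_{n+1}(T)\le c\varepsilon$. By (11),

$$\hat\Pi\Gamma_f=O(\zeta),\qquad\hat\Pi(H_f^d-\hat H)=O(\zeta). \tag{23}$$

Let $\Pi$ be the orthogonal projector on the complement of the range of $\Gamma_f$. The first relation in (23) bounds the principal angles between the ranges of $\hat\Gamma$ and $\Gamma_f$, which both have dimension $n$. So $\hat\Pi=\Pi+O(\zeta)$, and $\hat\Gamma=\Gamma_f\Theta+O(\zeta)$ for some $\Theta$ such that $\Gamma_f\Theta$ has orthonormal columns. This normalization bounds $\|\Theta\|$ and $\|\Theta^{-1}\|$.

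Since $f-1\ge n$, the matrix $\Gamma_{f-1}$ has full column rank. Step 3 of the algorithm thus gives $\hat C=C\Theta+O(\zeta)$ and $\hat A=\Theta^{-1}A\Theta+O(\zeta)$.

Next, the linear map $(B',D')\mapsto\Pi\,\mathcal T_f(A,B',C,D')$ is injective. To see this, note that a vector in the range of $\Gamma_f$ vanishes if its first $f-1$ blocks do. Apply this to the block columns of $\mathcal T_f$ from right to left. We find successively $D'=0$, $CB'=0,\dots,CA^{f-2}B'=0$, and hence $B'=0$.

The operator in step 4 is within $O(\zeta)$ of this injective map, written in the basis $\Theta$. By (23), the right hand side $\hat\Pi\hat H$ equals $\Pi H^d_f+O(\zeta)$, and $\Pi H_f^d$ is the image of $(\Theta^{-1}B,D)$. The least squares solution is therefore $(\Theta^{-1}B,D)+O(\zeta)$.

**Part 3.** Define $\mathcal A$ like $\hat{\mathcal A}$, but with the true coefficients $a_i$. Then $\hat{\mathcal A}=\mathcal A+O(\zeta)$ and $\mathcal A\Gamma_f=0$.

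We have $Y_f-Z=\mathcal R-\mathcal E$, and $\|\mathcal R\|\le c$ by (11) and (14). Hence (15) gives

$$\hat{\mathcal A}(Y_f-Z)=\mathcal AH_f^eE_f+O(\zeta).$$

Block row $k$ of $\mathcal AH_f^e$ has $W_0,\dots,W_n$ in columns $k,\dots,k+n$, and zeros elsewhere. Since $\|E_fE_f^\top-I\|\le\varepsilon$, formula (2) gives $\hat\Psi_k=\Psi_k+O(\zeta)$.

For small $\zeta$, the pair $\{\hat A,\hat C\}$ is observable. Then $\operatorname{tr}\Psi_0(\hat A,\hat C,\Sigma')>0$ for every nonzero $\Sigma'\succeq0$. The cost in step 5 is thus coercive on the positive semidefinite cone and attains its minimum. The true $\Sigma$, written in the basis $\Theta$, has cost at most $c\zeta^2$. So does $\hat\Sigma$, and the claim follows. $\square$

## F Construction for Theorem 6

Put $p_0=n+n_s-1$ and $q=n+f-1+p_0$. It suffices to establish (12) for $p=p_0$, since it then holds for every shorter past.

**A covariance sequence made of growing exponentials.** We need distinct $\mu_1,\dots,\mu_n\in(0,1)$ and nonzero $\gamma_1,\dots,\gamma_n$ such that

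$$r_k=\sum_i\gamma_i\mu_i^{-k},\qquad0\le k\le q,$$

defines a positive definite Toeplitz matrix $(r_{|k-k'|})$.

First take two terms, with $\mu_1=\exp(-\eta)$, $\mu_2=\exp(-2\eta)$, $\gamma_2=-1/((q+1)\eta)$ and $\gamma_1=1-\gamma_2$. As $\eta\downarrow0$, we get $r_k\to1-k/(q+1)$. This is the covariance of a moving average of white noise, so its Toeplitz matrix is positive definite. Fix a small $\eta$, and add the other $n-2$ terms with small nonzero coefficients.

The Yule-Walker equations then give a stationary Gaussian autoregression $\nu$ with covariances $r_0,\dots,r_q$.

**The input.** Take $A=\operatorname{diag}(\mu_i)$, $B=(1;\dots;1)$ and $D=0$. With $z$ the forward shift, put

$$u=a(z)z^{-(n+f-1)}\nu .$$

This is an ARMA process with a strictly positive spectral density. Component $i$ of the stationary deterministic state $x^d$ is $\frac{a(z)}{z-\mu_i}z^{-(n+f-1)}\nu$. Expanding $z^{n+f-1}/a(z)$ in partial fractions gives

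$$\nu_t=\xi^\top x_t^d-\sum_{i<f}\alpha_iu_{t+i},\qquad\xi_i=\mu_i^{n+f-1}/a'(\mu_i)\neq0 .$$

For a polynomial $b$ with $\deg b\le d\le q$,

$$\mathbf E\big[\nu_t\,(b(z)z^{-d}\nu)_t\big]=\sum_kb_kr_{d-k}=\sum_i\gamma_i\mu_i^{-d}b(\mu_i).$$

Taking $b=a$ shows that $\nu_t$ is uncorrelated with $u_{t-p_0},\dots,u_{t+f-1}$. Taking $b=a/(z-\mu_i)$ gives

$$\mathbf E\,\nu_t\,(x^d_{t-k})_i=(\gamma_i/\xi_i)\mu_i^{-k},\qquad1\le k\le p_0. \tag{24}$$

**The output and the noise.** The $p_0+1$ numbers $\mu_i^{-1}$ ($i\le n$) and $\mu_i$ ($i\le n_s$) are distinct and nonzero. All maximal minors of their Vandermonde matrix with exponents $1,\dots,p_0$ are nonzero. So there are real $\kappa_i,\kappa_i'$, all nonzero, with

$$\sum_{i\le n}\kappa_i\mu_i^{-k}+\sum_{i\le n_s}\kappa_i'\mu_i^k=0,\qquad1\le k\le p_0. \tag{25}$$

Define the entries of $C$ and $G_s$ by $C_i=\kappa_i\xi_i/\gamma_i$ and $(G_s)_i=\kappa_i'\mu_i/\xi_i$. Take Gaussian noise of dimension $n_s+1$, independent of $\nu$, with

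$$F_s=\big((I-A_s^2)^{1/2}\ \ \ 0\big),\qquad J=\big((G_s-A_sC_s^\top)^\top(I-A_s^2)^{-1/2}\ \ \ 1\big).$$

Then $P_s=I$, and $G_s$ is the matrix of Lemma 1(a). The poles are distinct and all entries of $B$, $C$ and $G_s$ are nonzero. The system is therefore controllable, observable and non-resonant.

Let $x^s$ be the stationary noise-driven state, and put

$$s_t=\xi^\top x_t-\sum_{i<f}\alpha_iu_{t+i}=\nu_t+\xi_s^\top x_t^s .$$

This variable is uncorrelated with $u_{t-p_0},\dots,u_{t+f-1}$. Since $\mathbf E\,x_t^sy_{t-k}=A_s^{k-1}G_s$, formula (24) shows that $\mathbf E\,s_ty_{t-k}$ equals the left hand side of (25) for $1\le k\le p_0$. It is therefore zero, and (12) holds. $\square$
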